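\documentclass[12pt]{amsart}

\usepackage{amsmath,amsthm,amssymb}
\usepackage[left=3cm,right=3cm,bottom=3cm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\usepackage{enumitem}
\setlist[enumerate,1]{label={\upshape(\roman*)}}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\varep}{\varepsilon}
\newcommand{\norm}[1]{\| #1 \|}
\DeclareMathOperator{\Dom}{Dom}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dive}{div}

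\begin{document}

\title[A weak type estimate for Brenier maps]{A dimension-free weak type $(1,1)$ estimate for Brenier maps from log-concave measures}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We prove that the Brenier map $T$ from a probability measure $\mu$ with a log-concave density on $\R^n$ to any probability measure $\nu$ satisfies $\mu(|T-\id|>s)\le CW_1(\mu,\nu)/s$, with a universal constant $C$. The corresponding $L^1$ bound is false for the Gaussian measure when $n\ge2$. We deduce $L^p$ bounds for $1<p\le 2$ with constants of optimal order, and estimates involving the deficit in the Gaussian logarithmic Sobolev inequality. The proof constructs a Calder\'on--Zygmund decomposition of the transport potential without using balls or coverings.
\end{abstract}
\maketitle

\section{Introduction}

Let $\mu$ and $\nu$ be probability measures on $\R^n$, and suppose that $\mu$ has a density. By theorems of Brenier \cite{Brenier} and McCann \cite{McCann}, there is a map $T$, unique $\mu$-a.e., which is the gradient of a convex function and pushes $\mu$ forward to $\nu$. It is called the \emph{Brenier map}. Write
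$$
W_p^p(\mu,\nu)=\inf_\pi\int|x-y|^p\,d\pi(x,y),
$$
where $\pi$ runs over the couplings of $\mu$ and $\nu$. If the second moments are finite, then $\int|T-\id|^2d\mu=W_2^2(\mu,\nu)$. When $n=1$, the same map also solves Monge's problem:
\begin{equation}\label{eq:line}
\int|T-\id|\,d\mu=W_1(\mu,\nu).
\end{equation}

This identity is the step which ties the $L^1$--stability theorem of Indrei and Kim \cite[Theorem 1.1]{IK} to the line. Let $\gamma$ be the standard Gaussian measure and $fd\gamma$ a probability measure with $\sqrt f\in W^{1,2}(\gamma)$. The deficit in the logarithmic Sobolev inequality is
$$
\delta(f)=\frac12\int\frac{|\nabla f|^2}{f}\,d\gamma-\int f\log f\,d\gamma .
$$
If $T$ is the Brenier map from $\gamma$ to $fd\gamma$, Cordero-Erausquin's transport argument \cite{CE} gives
$$
\int|\nabla f|\,d\gamma\le\sqrt{2\delta(f)}+\int|T-\id|\,d\gamma .
$$
For centered measures with bounded second moment, Indrei and Kim control $W_1$ by the deficit in every dimension. They need \eqref{eq:line} to insert that bound here. Stability in all dimensions has since been obtained by a different method \cite{DEFFL}. We study the transport question which the argument of \cite{IK} raises: \emph{what replaces \eqref{eq:line} when $n\ge2$?}

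Linearization indicates the best that one can expect. If $\nu$ is the image of $\mu$ under $\id+\varep F$, then formally $T=\id+\varep\Pi F+o(\varep)$, where $\Pi$ is the orthogonal projection onto gradients in $L^2(\mu)$. For Lebesgue measure, $\Pi$ is a matrix of second order Riesz transforms. It is unbounded on $L^1$ if $n\ge 2$, but it is of weak type $(1,1)$ \cite{CZ}. Our main result says that the weak type inequality holds for the full nonlinear problem, uniformly in the dimension, whenever $\mu$ is log-concave. For $s>0$, let
$$
\cT_s(\mu,\nu)=\inf_\pi\int\min\{|x-y|^2,\ s|x-y|\}\,d\pi(x,y).
$$

\begin{theorem}\label{thm:main}
There is a universal constant $C$ with the following property. Let $n\ge1$, let $\mu$ be a probability measure on $\R^n$ with a log-concave density, and let $T$ be the Brenier map from $\mu$ to a probability measure $\nu$. Then, for every $s>0$,
\begin{equation}\label{eq:main}
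\int\min\{|T-\id|^2,\ s^2\}\,d\mu\le C\,\cT_s(\mu,\nu).
\end{equation}
In particular,
\begin{equation}\label{eq:weak}
\mu\big(|T-\id|>s\big)\le \frac{C\,W_1(\mu,\nu)}{s}.
\end{equation}
\end{theorem}

The theorem applies to Gaussian measures and to the uniform measure on any convex body. The target may be discrete, and no smallness is assumed. We have not found \eqref{eq:weak} in the literature even with a constant depending on $n\ge2$ and on $\mu$. Integration in $s$ gives the following.

\begin{corollary}\label{cor:Lp}
Let $\mu,\nu,T$ be as in Theorem \ref{thm:main}, and write $W_p=W_p(\mu,\nu)$. There is a universal constant $C$ such that
\begin{equation}\label{eq:Lp}
\int|T-\id|^p\,d\mu\le\frac{C}{p-1}\,W_p^p\qquad(1<p\le2)
\end{equation}
and, if $0<W_2<\infty$,
\begin{equation}\label{eq:L1}
\int|T-\id|\,d\mu\le C\,W_1\log\frac{eW_2}{W_1}.
\end{equation}
\end{corollary}

Both estimates have the right order, and \eqref{eq:weak} cannot be improved to an $L^1$ bound.

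\begin{proposition}\label{prop:sharp}
Let $n\ge2$ and $\mu=\gamma$. There is a universal $c>0$ such that the following hold, with targets which have finite second moment and differ from $\gamma$.
\begin{enumerate}
\item For each $p\in(1,2]$, some target satisfies $\int|T-\id|^pd\gamma\ge\frac{c}{p-1}W_p^p$.
\item Along some sequence of targets, $W_1^{-1}\int|T-\id|\,d\gamma\to\infty$ and
$$\int|T-\id|\,d\gamma\ge c\,W_1\log\frac{eW_2}{W_1}.$$
\end{enumerate}
\end{proposition}

Brenier introduced the polar factorization as a nonlinear form of the Helmholtz decomposition \cite{Brenier}. Theorem \ref{thm:main} controls both of its factors.

\begin{corollary}\label{cor:polar}
Let $\mu$ be as in Theorem \ref{thm:main}. Suppose that $\Phi=T\circ\sigma$, where $T$ is the gradient of a convex function and $\sigma$ preserves $\mu$. Then, with a universal $C$,
$$
\mu\big(|T-\id|>s\big)+\mu\big(|\sigma-\id|>s\big)\le\frac Cs\int|\Phi-\id|\,d\mu\qquad(s>0).
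$$
\end{corollary}

The argument of Indrei and Kim can now be carried out in $\R^n$. It converts Wasserstein bounds into gradient bounds, with no loss depending on the dimension.

\begin{corollary}\label{cor:LSI}
Let $d\nu=fd\gamma$ be a probability measure on $\R^n$ with $\sqrt f\in W^{1,2}(\gamma)$ and $\nu\ne\gamma$. Write $W_p=W_p(\gamma,\nu)$. There is a universal $C$ such that, for $s>0$ and $1<p\le2$,
\begin{align*}
\nu\big(|\nabla\log f|>s\big)&\le\frac{8\delta(f)}{s^2}+\frac{CW_1}{s},\\
\int|\nabla f|\,d\gamma&\le\sqrt{2\delta(f)}+C\,W_1\log\frac{eW_2}{W_1},\\
\norm{\nabla\log f}_{L^p(\nu)}&\le\sqrt{2\delta(f)}+\frac{C}{p-1}W_p .
\end{align*}
\end{corollary}

The closest earlier estimate in terms of $W_1$ that we know is due to M\'erigot, Delalande and Chazal \cite[Theorem 2.3]{MDC}, following an argument of Ambrosio reported in \cite{Gigli}. On bounded domains, it bounds the $L^2$ distance from a Lipschitz Brenier map by a multiple of $W_1^{1/2}$. For log-concave sources and two arbitrary bounded targets, Wang and Wang \cite{WW} prove an $L^2$ bound of order $W_2^{1/3}$, with a constant that must grow with $n$. Our estimate concerns only the distance from the identity, but it is linear in $W_1$ and independent of $n$. Quantitative linearization of optimal transport in fixed dimension was developed in \cite{AGT,GHO}; see \cite{GKT} for higher integrability of the displacement in random matching.

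On the linear side, dimension-free $L^p$ bounds for Riesz transforms are due to Meyer \cite{Meyer} for the Gaussian measure and to Bakry \cite{Bakry} under a curvature bound; see also \cite{CD}. The classical weak type argument uses a doubling property and is not dimension-free. For the Euclidean Riesz transform, Ouyang, Spector and Stockdale \cite{OSS} avoid it by decomposing the data through an obstacle problem. Our Lemma \ref{lem:obstacle} is a vector-valued version of their idea, and we make no claim of novelty for that linear step.

The main difficulty is nonlinear. The linearization error is quadratic in $a=T-\id$, whereas $a$ is only expected to be bounded in weak $L^1$. Write $a=\nabla u$ and suppose that $u$ is close, outside a small set, to a function $U$ of small energy. We show that $r\approx|u-U|^{1/2}$ is the length scale at which one should linearize. Up to a term coming from the energy of $U$, it satisfies the \emph{strong} bounds
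$$
\int\min\Big\{\frac{|a|^2}{r},|a|\Big\}\,d\mu+\int r|\nabla r|^2\,d\mu\le CW_1 .
$$
The first integral controls the Taylor error for a Lipschitz test function smoothed at scale $r$. By Bochner's formula, the second controls the cost of the smoothing. Duality and the obstacle problem then give a better function $U$, and we iterate. The use of truncations as test functions goes back to the theory of elliptic equations with rough data \cite{BG,Lewis}. We do not optimize the constants, and we do not treat $p>2$.

\begin{table}[t]
\small
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|c|c|c|c|}
\hline
Size of $T-\id$ in & Bound & Status & Reference\\ \hline\hline
weak $L^1$ & $CW_1$ & true & Theorem \ref{thm:main}\\ \hline
$L^1$ & $CW_1$ & false & Proposition \ref{prop:sharp}\\ \hline
$L^1$ & $CW_1\log(eW_2/W_1)$ & true, sharp order & Corollary \ref{cor:Lp}\\ \hline
$L^p$, $1<p\le2$ & $(C/(p-1))^{1/p}\,W_p$ & true, sharp order & Corollary \ref{cor:Lp}\\ \hline
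\end{tabular}
\end{center}
\caption{Bounds with a universal constant over all log-concave sources, $n\ge2$.}
\end{table}

\section{Preliminaries}

The letters $C$ and $c$ denote positive universal constants whose values may change. Norms $\norm{\cdot}_p$ are taken with respect to $\mu$. We also write $\mu(h)=\int h\,d\mu$.

\subsection{Regular measures}
Call a probability measure $d\mu=e^{-V}dx$ \emph{regular} if $V$ is smooth and $\kappa I\le\nabla^2V\le\kappa^{-1}I$ for some $\kappa>0$. Throughout this section $\mu$ is regular. None of our estimates depends on $\kappa$. Let
$$
\nabla^*F=-\dive F+\nabla V\cdot F,\qquad L=-\nabla^*\nabla,\qquad P_t=e^{tL},\qquad H^1=W^{1,2}(\mu).
$$
We use the following standard facts \cite{BGL}. The space $C_c^\infty$ is dense in $H^1$ and is a core for the self-adjoint operator $L$. If $\nabla^2V\ge\rho^{-2}I$, then
\begin{equation}\label{eq:BE}
\norm{h-\mu(h)}_2\le\rho\norm{\nabla h}_2,\qquad|\nabla P_th|\le e^{-t/\rho^2}P_t|\nabla h| .
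\end{equation}
In particular, $L$ maps $\Dom(L)$ onto the mean-zero functions in $L^2(\mu)$, and $\{\nabla h:h\in H^1\}$ is closed in $L^2(\mu;\R^n)$. We denote the orthogonal projection onto this subspace by $\Pi$.

For vector fields $F,G$ with components in $H^1$, set
$$
Q(F,G)=\sum_{i}\partial_iF\cdot\partial_iG+\nabla^2V\,F\cdot G,\qquad\cE(F,G)=\int Q(F,G)\,d\mu ,
$$
and abbreviate $Q(F)=Q(F,F)$, $\cE(F)=\cE(F,F)$. Integration by parts gives Bochner's identity
$$
\int\nabla^*F\,\nabla^*G\,d\mu=\int\big(\tr(DF\,DG)+\nabla^2V\,F\cdot G\big)\,d\mu,
$$
first for smooth compactly supported fields and then, by density, in $H^1$. It follows that $\nabla g$ has components in $H^1$ when $g\in\Dom(L)$, and that
\begin{equation}\label{eq:bochner}
\cE(F,\nabla g)=-\int\nabla^*F\,Lg\,d\mu .
\end{equation}
It also follows that $\cE(F)=\int\big((\nabla^*F)^2+\frac12|DF-DF^{\mathsf T}|^2\big)d\mu$, with the Hilbert--Schmidt norm. Apply this to $F=\chi\nabla g$, where $\chi$ is bounded and Lipschitz. The integrand equals
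$$
(\chi Lg+\nabla\chi\cdot\nabla g)^2+|\nabla\chi|^2|\nabla g|^2-(\nabla\chi\cdot\nabla g)^2,
$$
and therefore
\begin{equation}\label{eq:locbochner}
\cE(\chi\nabla g)\le2\int\big(\chi^2(Lg)^2+|\nabla\chi|^2|\nabla g|^2\big)\,d\mu .
\end{equation}

\subsection{A Lusin-type inequality}
The next result is due to Ambrosio, Bru\`e and Trevisan \cite{ABT}. We recall its derivation to show that the constant is universal.

\begin{lemma}\label{lem:lusin}
For every $h\in H^1$ there is $M_h\ge0$ with $\norm{M_h}_2\le C\norm{\nabla h}_2$ such that, for all $x,y$ outside a null set,
$$
|h(x)-h(y)|\le|x-y|\,\big(M_h(x)+M_h(y)\big).
$$
\end{lemma}

\begin{proof}
Let $m_1=\sup_t|P_t\sqrt{-L}\,h|$ and $m_2=\sup_t(P_t|\nabla h|^{3/2})^{2/3}$. Stein's maximal theorem for symmetric Markov semigroups \cite[Theorem 2.2]{ABT}, in $L^2$ and $L^{4/3}$, gives $\norm{m_1}_2+\norm{m_2}_2\le C\norm{\nabla h}_2$. By \cite[Propositions 2.3 and 3.5]{ABT} with curvature bound zero, for each $t>0$ and outside a null set,
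$$
|h(x)-P_th(x)|\le\frac{4\sqrt t}{\sqrt\pi}\,m_1(x),\qquad
|P_th(x)-P_th(y)|\le|x-y|\,e^{\frac{|x-y|^2}{2t}}m_2(x).
$$
Choose $t\in4^{\Z}$ with $|x-y|\le\sqrt t<2|x-y|$, and take $M_h=C(m_1+m_2)$.
\end{proof}

\subsection{An obstacle problem}
The following lemma plays the role of the Calder\'on--Zygmund decomposition for the linear problem; cf.\ \cite{OSS}.

\begin{lemma}\label{lem:obstacle}
Let $F\in L^2(\mu;\R^n)$, let $h\in H^1$ satisfy $\nabla h=\Pi F$, and let $\lambda>0$. Then there is $\tilde h\in H^1$ with
$$
\norm{\nabla\tilde h}_2^2\le\lambda\norm{F}_1,\qquad\mu(h\ne\tilde h)\le\frac{\norm F_1}{\lambda}.
$$
\end{lemma}

\begin{proof}
The functional
$$
B\mapsto\frac12\cE(B)-\int F\cdot B\,d\mu+\lambda\int|B|\,d\mu
$$
is convex, continuous and coercive on $H^1$ vector fields. Let $B$ be a minimizer and $\Omega=\{B\ne0\}$. The optimality condition gives a field $m$ with $|m|\le\lambda$ and $m=\lambda B/|B|$ on $\Omega$ such that
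\begin{equation}\label{eq:EL}
\cE(B,G)=\int(F-m)\cdot G\,d\mu
\end{equation}
for all $H^1$ fields $G$.

Take $G=B/\sqrt{|B|^2+\varep^2}$. This is a nonnegative multiple of $B$, and it is the gradient of a convex function evaluated at $B$. Hence $Q(B,G)\ge0$. Letting $\varep\to0$ in \eqref{eq:EL}, we obtain
\begin{equation}\label{eq:Omega}
\lambda\mu(\Omega)\le\int_\Omega|F|\,d\mu .
\end{equation}
By elliptic regularity, $B\in W^{2,2}_{\mathrm{loc}}$ and $-LB+\nabla^2V\,B=F-m$ a.e. The first and second derivatives of $B$ vanish a.e.\ on $\{B=0\}$. Thus $m=F$ and $\nabla^*B=0$ a.e.\ outside $\Omega$. Together with \eqref{eq:Omega}, this yields $\norm m_1\le\norm F_1$, and so $\norm m_2^2\le\lambda\norm F_1$.

Choose $\tilde h\in H^1$ with $\nabla\tilde h=\Pi m$. For $g\in\Dom(L)$, \eqref{eq:EL} and \eqref{eq:bochner} give
$$
-\int(h-\tilde h)Lg\,d\mu=\int(F-m)\cdot\nabla g\,d\mu=-\int\nabla^*B\,Lg\,d\mu .
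$$
After adding a constant to $\tilde h$, we therefore have $h-\tilde h=\nabla^*B$. This function vanishes a.e.\ outside $\Omega$.
\end{proof}

\subsection{Smoothing Lipschitz functions}
We need a smoothing with a pointwise Hessian bound which does not depend on higher derivatives of $V$. We use conditional expectation given a Gaussian observation, as in \cite{KP}, and the covariance representation of Helffer and Sj\"ostrand \cite{HS}.

\begin{lemma}\label{lem:smooth}
Let $g\in\Dom(L)$ be $1$-Lipschitz and let $\rho>0$. There is a smooth $1$-Lipschitz function $g_\rho$, whose gradient is $\rho^{-1}$-Lipschitz, such that
$$
\norm{\chi\nabla(g-g_\rho)}_2\le5\rho\,\big(\norm{\nabla\chi}_2+\norm{\chi Lg}_2\big)
$$
for every bounded Lipschitz function $\chi$.
\end{lemma}

\begin{proof}
Let $\xi\sim\mu$ and $Z\sim\gamma$ be independent. The law $\mu_y$ of $\xi$ given $\xi+\rho Z=y$ is proportional to $e^{-|x-y|^2/(2\rho^2)}d\mu(x)$. It is regular, and its potential has Hessian $\nabla^2V+\rho^{-2}I$. Denote its generator by $L_y$, and define
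$$
\bar g(y)=\mu_y(g),\qquad g_\rho(x)=\bE\,\bar g(x+\rho Z).
$$
Fix $y$ and a unit vector $e$. Let $\ell$ be the function $x\mapsto x\cdot e$ minus its $\mu_y$-mean, and let $h=\rho^{-2}\int_0^\infty e^{tL_y}\ell\,dt$. Then $-L_yh=\rho^{-2}\ell$, and $|\nabla h|\le1$ by \eqref{eq:BE}. Differentiating under the integral,
\begin{equation}\label{eq:cov}
e\cdot\nabla\bar g(y)=\rho^{-2}\mu_y(g\ell)=\mu_y(\nabla g\cdot\nabla h).
\end{equation}
Hence $|\nabla\bar g|\le1$ and $|\nabla g_\rho|\le1$. Gaussian integration by parts gives $\nabla^2g_\rho(x)=\rho^{-1}\bE[\nabla\bar g(x+\rho Z)\otimes Z]$, whose operator norm is at most $\rho^{-1}$.

Keep $Q$ for the form associated with $V$. Applied to $\mu_y$ and $h$, the identity \eqref{eq:bochner} reads
$$
\rho^2\mu_y\big(Q(F,\nabla h)\big)=\mu_y\big(F\cdot(e-\nabla h)\big).
$$
The choice $F=\nabla h$ shows that $\rho^2\mu_y(Q(\nabla h))\le\frac14$. By Cauchy--Schwarz, every $H^1$ field $F$ therefore satisfies
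\begin{equation}\label{eq:HS}
\big|\mu_y\big(F\cdot(e-\nabla h)\big)\big|\le\frac\rho2\,\mu_y(Q(F))^{1/2}.
\end{equation}

Now take $F=\chi\nabla g$, and put $\alpha_y=\mu_y(|\nabla\chi|^2)^{1/2}$ and $\beta_y=\mu_y(Q(F))^{1/2}$. By \eqref{eq:cov},
$$
e\cdot\big(\mu_y(F)-\mu_y(\chi)\nabla\bar g(y)\big)
=\mu_y\big(F\cdot(e-\nabla h)\big)+\mu_y\big((\chi-\mu_y(\chi))\nabla g\cdot\nabla h\big).
$$
Since $e$ is arbitrary, \eqref{eq:HS} and the Poincar\'e inequality \eqref{eq:BE} for $\mu_y$ give
$$
|\mu_y(F)-\mu_y(\chi)\nabla\bar g(y)|\le\tfrac12\rho\beta_y+\rho\alpha_y .
$$
Write
$$
\chi\,(\nabla g-\nabla\bar g(y))=\big(F-\mu_y(F)\big)+\big(\mu_y(F)-\mu_y(\chi)\nabla\bar g(y)\big)+\big(\mu_y(\chi)-\chi\big)\nabla\bar g(y).
$$
Using the Poincar\'e inequality on the first and last terms, we get
$$
\norm{\chi\,(\nabla g-\nabla\bar g(y))}_{L^2(\mu_y)}\le2\rho\alpha_y+\tfrac32\rho\beta_y .
$$
Take the $L^2$ norm in $y$ with respect to the law of $\xi+\rho Z$. The average of $\mu_y$ is $\mu$, and $\nabla g_\rho(\xi)=\bE[\nabla\bar g(\xi+\rho Z)\mid\xi]$. Jensen's inequality thus gives
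$$
\norm{\chi\nabla(g-g_\rho)}_2\le2\rho\norm{\nabla\chi}_2+\tfrac32\rho\,\cE(\chi\nabla g)^{1/2},
$$
and we conclude with \eqref{eq:locbochner}.
\end{proof}

\section{Proofs of the Main Results}

Until the last step of the proof of Theorem \ref{thm:main}, we assume that $\mu$ is regular and that $\nu$ has finite support. Then $T=\nabla\varphi$ with $\varphi$ convex and Lipschitz on $\R^n$. Let $\cD$ be the set, of full measure, where $\varphi$ is differentiable. Set
$$
u=\varphi-\tfrac12|x|^2\in H^1,\qquad a=\nabla u=T-\id .
$$
Convexity of $\varphi$ gives
\begin{equation}\label{eq:semiconvex}
u(y)\ge u(x)+a(x)\cdot(y-x)-\tfrac12|y-x|^2\qquad(x\in\cD,\ y\in\R^n).
\end{equation}

Fix any coupling $\pi$ of $\mu$ and $\nu$. By gluing, there are random vectors $X$ and $X'$, both of law $\mu$, such that $(X',T(X))$ has law $\pi$. Define
$$
v=T(X)-X',\qquad w=X'-X=a(X)-v,\qquad\omega(s)=\bE\min\Big\{\frac{|v|^2}{s},|v|\Big\}.
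$$
The function $\omega$ is finite and nonincreasing, and it is positive because $\nu\ne\mu$. From \eqref{eq:semiconvex},
\begin{equation}\label{eq:increment}
u(X')-u(X)\ge\tfrac12|a(X)|^2-\tfrac12|v|^2\qquad\text{a.s.}
\end{equation}

In the next three lemmas we fix $s>0$ and $U\in H^1$, and put
$$
\Lambda=\omega(s)+s^{-1}\norm{\nabla U}_2^2 .
$$
The first lemma constructs the length scale.

\begin{lemma}\label{lem:scale}
There is a $3$-Lipschitz function $r:\R^n\to[s,\infty)$ such that
\begin{gather}
\int\min\Big\{\frac{|a|^2}{r},|a|\Big\}\,d\mu+\int r|\nabla r|^2\,d\mu\le C\Lambda,\label{eq:scale1}\\
\mu(r>s)\le\mu\big(|u-U|>s^2\big)+\frac{C\Lambda}{s}.\label{eq:scale2}
\end{gather}
\end{lemma}

\begin{proof}
\emph{Step 1: reduction to a Lipschitz $U$.}
By Lemma \ref{lem:lusin}, $U$ is $s$-Lipschitz on $\{M_U\le s/2\}$, after removal of a null set. Let $\tilde U$ be an $s$-Lipschitz extension to $\R^n$. Then
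$$
\mu(U\ne\tilde U)\le Cs^{-2}\norm{\nabla U}_2^2\le C\Lambda/s .
$$
Since $\nabla U=\nabla\tilde U$ a.e.\ on $\{U=\tilde U\}$, we also have $\norm{\nabla\tilde U}_2\le C\norm{\nabla U}_2$. It is therefore enough to prove the lemma when $U$ is $s$-Lipschitz. Assume this, and let
$$
z=u-U,\qquad R=\max\{s,|z|^{1/2}\},\qquad N=\max\{R,|a|\}.
$$

\emph{Step 2: an energy estimate.}
Put $b=M_U(X)+M_U(X')$, so that $\bE b^2\le C\norm{\nabla U}_2^2$. Almost surely,
$$
|U(X')-U(X)|\le(|a(X)|+|v|)\,b\le\tfrac14|a(X)|^2+\tfrac12|v|^2+\tfrac32b^2 .
$$
With \eqref{eq:increment}, this gives
\begin{equation}\label{eq:zinc}
z(X')\ge z(X)+\tfrac14|a(X)|^2-|v|^2-\tfrac32b^2 .
\end{equation}
Consider the increasing function
$$
\Theta(t)=\int_0^t\max\{s^2,|\tau|\}^{-1/2}\,d\tau .
$$
For $t\in\R$ and $\beta\ge0$ we have $\Theta(t)-\Theta(t-\beta)\le\min\{\beta/s,\ 3\sqrt\beta\}$. For $\tau$ between $z$ and $z+\frac14|a|^2$ we have $\max\{s^2,|\tau|\}\le\frac54N^2$, so $\Theta(z+\frac14|a|^2)-\Theta(z)\ge|a|^2/(5N)$. Hence \eqref{eq:zinc} implies
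$$
\Theta(z(X'))-\Theta(z(X))\ge\frac{|a(X)|^2}{5N(X)}-3\min\Big\{\frac{|v|^2}s,|v|\Big\}-\frac{3b^2}{2s}.
$$
The left side is integrable and has mean zero, because $X$ and $X'$ have the same law. Thus
\begin{equation}\label{eq:energy}
\int\frac{|a|^2}{N}\,d\mu\le C\Lambda .
\end{equation}

\emph{Step 3: a Lipschitz bound for $R$.}
Let $\cG=\{x\in\cD:|a(x)|\le R(x)\}$. We claim that
\begin{equation}\label{eq:RN}
R(x)\le N(y)+3|x-y|\qquad(x\in\cG,\ y\in\cD).
\end{equation}
Write $d=|x-y|$. There is nothing to prove if $R(x)=s$ or $R(x)\le3d$, so we exclude these cases. Then $z(x)=\pm R(x)^2$. If $z(x)=R(x)^2$, use \eqref{eq:semiconvex} at $x$ and the Lipschitz bound on $U$. Since $|a(x)|+s\le 2R(x)$ and $d<R(x)/3$,
$$
z(y)\ge R(x)^2-2R(x)d-\tfrac12d^2\ge(R(x)-3d)^2 .
$$
So $N(y)\ge R(x)-3d$. If $z(x)=-R(x)^2$, use \eqref{eq:semiconvex} at $y$ instead:
$$
-R(x)^2\ge z(y)-(|a(y)|+s)d-\tfrac12d^2\ge-(N(y)+d)^2 .
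$$
This proves \eqref{eq:RN}.

\emph{Step 4: the function $r$.}
Define
$$
r(y)=\max\Big\{s,\ \sup_{x\in\cG}\big(R(x)-3|x-y|\big)\Big\},
$$
with $r=s$ if $\cG$ is empty. By \eqref{eq:RN}, $r\le N$ on $\cD$. Hence $r$ is finite and $3$-Lipschitz, and
$$
r=R=N\ \text{ on }\cG,\qquad r\le N=|a|\ \text{ on }\cD\setminus\cG .
$$
In both cases $\min\{|a|^2/r,|a|\}=|a|^2/N$. Almost everywhere on $\cG$ we have $|\nabla r|=|\nabla R|\le|\nabla z|/(2R)$, and so
$$
r|\nabla r|^2\le\frac{|a|^2}{2N}+\frac{|\nabla U|^2}{2s}.
$$
Almost everywhere outside $\cG$ we have $r|\nabla r|^2\le9|a|=9|a|^2/N$. Now \eqref{eq:scale1} follows from \eqref{eq:energy}.

Finally, $\{r>s\}\subset\{|z|>s^2\}\cup\cG^c$. Since $|a|^2/N\ge s$ on $\cD\setminus\cG$, \eqref{eq:energy} gives $\mu(\cG^c)\le C\Lambda/s$. This proves \eqref{eq:scale2}.
\end{proof}

The jump from $X$ to $X'$ preserves $\mu$. The second lemma shows that $w$ is therefore almost orthogonal to gradients.

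\begin{lemma}\label{lem:linear}
Let $r$ be given by Lemma \ref{lem:scale}. For every Lipschitz $g\in\Dom(L)$,
$$
\big|\bE[\nabla g(X)\cdot w]\big|\le C\Lambda\norm{\nabla g}_\infty+C\Lambda^{1/2}\norm{r^{3/2}Lg}_2 .
$$
\end{lemma}

\begin{proof}
By homogeneity we may assume $\norm{\nabla g}_\infty=1$. Let
$$
J=\min\Big\{\frac{|w|^2}{r(X)},|w|\Big\},\qquad D=g(X')-g(X)-\nabla g(X)\cdot w .
$$
Since $w=a(X)-v$ and $r\ge s$, \eqref{eq:scale1} gives $\bE J\le C\Lambda$. Since $\bE g(X')=\bE g(X)$, it suffices to estimate $\bE|D|$.

On the event $\{|w|>r(X)/6\}$ we have $|D|\le2|w|\le12J$. Its complement is the disjoint union of the events
$$
E_\rho=\{\rho\le r(X)<2\rho,\ |w|\le r(X)/6\},\qquad\rho\in2^\Z .
$$
Fix a smooth $\theta:\R\to[0,1]$ which equals $1$ on $[\frac12,3]$ and is supported in $[\frac14,4]$. Let $\chi_\rho=\theta(r/\rho)$. Then
\begin{equation}\label{eq:overlap}
\sum_\rho\rho^3|\nabla\chi_\rho|^2\le Cr|\nabla r|^2,\qquad\sum_\rho\rho^3\chi_\rho^2\le Cr^3 .
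\end{equation}
On $E_\rho$ we have $|w|\le\rho/3$ and $|w|^2\le2\rho J$. Because $r$ is $3$-Lipschitz, we also have $\chi_\rho(X)=\chi_\rho(X')=1$ there.

Take $g_\rho$ from Lemma \ref{lem:smooth}, and let $h_\rho=g-g_\rho$. This function is $2$-Lipschitz. To localize its increments without estimating its size, consider
$$
\Psi_\rho=\rho\,\chi_\rho\,e^{ih_\rho/\rho},\qquad|\nabla\Psi_\rho|\le\chi_\rho|\nabla h_\rho|+\rho|\nabla\chi_\rho| .
$$
Let $G_\rho=\chi_\rho|\nabla h_\rho|+M_{\operatorname{Re}\Psi_\rho}+M_{\operatorname{Im}\Psi_\rho}$. Lemmas \ref{lem:lusin} and \ref{lem:smooth} give
$$
\norm{G_\rho}_2\le C\rho\,\big(\norm{\nabla\chi_\rho}_2+\norm{\chi_\rho Lg}_2\big).
$$
By \eqref{eq:overlap} and \eqref{eq:scale1},
\begin{equation}\label{eq:Gsum}
\sum_\rho\rho\norm{G_\rho}_2^2\le C\Lambda+C\norm{r^{3/2}Lg}_2^2 .
\end{equation}

On $E_\rho$ we have $|h_\rho(X')-h_\rho(X)|\le\rho$. Since $|t|\le2|e^{it}-1|$ for $|t|\le1$, almost surely on this event
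$$
|h_\rho(X')-h_\rho(X)|\le2|\Psi_\rho(X')-\Psi_\rho(X)|\le2|w|\big(G_\rho(X)+G_\rho(X')\big).
$$
We also have $|\nabla h_\rho(X)|\le G_\rho(X)$ there, and Taylor's formula gives
$$
|g_\rho(X')-g_\rho(X)-\nabla g_\rho(X)\cdot w|\le\frac{|w|^2}{2\rho}\le J .
$$
Altogether,
$$
|D|\le J+C(\rho J)^{1/2}\big(G_\rho(X)+G_\rho(X')\big)\qquad\text{on }E_\rho .
$$
Sum over $\rho$ and apply Cauchy--Schwarz to obtain
$$
\bE|D|\le C\,\bE J+C(\bE J)^{1/2}\Big(\sum_\rho\rho\norm{G_\rho}_2^2\Big)^{1/2}.
$$
The result follows from \eqref{eq:Gsum}.
\end{proof}

The third lemma replaces $U$ by an approximation of $u$ adapted to the scale $s/2$.

\begin{lemma}\label{lem:halve}
There is a universal $C_0\ge1$ such that, for every $K\ge1$, some $U'\in H^1$ satisfies
\begin{gather*}
\norm{\nabla U'}_2^2\le\frac{C_0s\Lambda}{K}+2s\,\omega(s),\\
\mu\big(|u-U'|>s^2/4\big)\le\mu\big(|u-U|>s^2\big)+\frac{C_0K\Lambda}{s}.
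\end{gather*}
\end{lemma}

\begin{proof}
For $g\in\Dom(L)$ we have $-\int uLg\,d\mu=\bE[\nabla g(X)\cdot(w+v)]$. Splitting according to whether $|v|>s$ gives
$$
\bE[\nabla g(X)\cdot v]\le\omega(s)\norm{\nabla g}_\infty+(s\,\omega(s))^{1/2}\norm{\nabla g}_2 .
$$
By Lemma \ref{lem:linear}, there is a universal $C_1$ such that
\begin{equation}\label{eq:dual}
-\int uLg\,d\mu\le C_1\Lambda\norm{\nabla g}_\infty+(s\,\omega(s))^{1/2}\norm{\nabla g}_2+C_1\Lambda^{1/2}\norm{r^{3/2}Lg}_2 .
\end{equation}
This holds for every $g\in\Dom(L)$, since the right side is infinite if $g$ is not Lipschitz.

Let $\cK\subset L^2(\mu)$ be the convex set of all sums $u_1+u_2+u_3$ in which
\begin{enumerate}
\item $u_1\in H^1$ and $\nabla u_1=\Pi F$ for some $F\in L^2(\mu;\R^n)$ with $\norm F_1\le C_1\Lambda$;
\item $u_2\in H^1$ and $\norm{\nabla u_2}_2^2\le s\,\omega(s)$;
\item $u_3\in L^2(\mu)$ and $\norm{r^{-3/2}u_3}_2\le C_1\Lambda^{1/2}$.
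\end{enumerate}
Let $f\in L^2(\mu)$. If $\mu(f)\ne0$, then $\sup_{k\in\cK}\mu(fk)=\infty$, because $\cK$ contains the constants. Otherwise $f=-Lg$ for some $g\in\Dom(L)$, and
$$
\mu\big(f(u_1+u_2+u_3)\big)=\int\big(\nabla g\cdot F+\nabla g\cdot\nabla u_2-u_3Lg\big)\,d\mu .
$$
The supremum of this expression under (i)--(iii) is the right side of \eqref{eq:dual}. In either case $\mu(fu)\le\sup_{k\in\cK}\mu(fk)$. By the Hahn--Banach theorem, $u$ lies in the $L^2$ closure of $\cK$. Since $r\ge s$, a small $L^2$ error can be included in $u_3$. Thus $u=u_1+u_2+u_3$, where (i) and (ii) hold and $\norm{r^{-3/2}u_3}_2\le2C_1\Lambda^{1/2}$.

Apply Lemma \ref{lem:obstacle} to $u_1$ with $\lambda=s/K$. It gives $\tilde u_1\in H^1$ with
$$
\norm{\nabla\tilde u_1}_2^2\le\frac{C_1s\Lambda}{K},\qquad\mu(u_1\ne\tilde u_1)\le\frac{C_1K\Lambda}{s}.
$$
The function $U'=\tilde u_1+u_2$ satisfies the first estimate of the lemma. For the second, note that
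$$
\{|u-U'|>s^2/4\}\subset\{u_1\ne\tilde u_1\}\cup\{r>s\}\cup\{r=s,\ |u_3|>s^2/4\}.
$$
The middle set is controlled by \eqref{eq:scale2}. By Chebyshev's inequality, the last set has measure at most $64C_1^2\Lambda/s$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Fix $K=5C_0$ and define
$$
\cA(s)=\inf_{U\in H^1}\Big\{\frac Ks\norm{\nabla U}_2^2+\frac sK\,\mu\big(|u-U|>s^2\big)\Big\}.
$$
Given $s$ and $U$, use the function $U'$ of Lemma \ref{lem:halve} as a competitor for $\cA(s/2)$. This gives
\begin{align*}
\cA(s/2)&\le\frac52C_0\Lambda+4K\omega(s)+\frac{s}{2K}\,\mu\big(|u-U|>s^2\big)\\
&\le5K\omega(s)+\frac12\Big(\frac Ks\norm{\nabla U}_2^2+\frac sK\,\mu\big(|u-U|>s^2\big)\Big).
\end{align*}
Hence
$$
\cA(s/2)\le\tfrac12\cA(s)+5K\omega(s)\qquad(s>0).
$$
Because $\omega$ is nonincreasing, iteration yields $\cA(s)\le2^{-j}\cA(2^js)+10K\omega(s)$ for all $j\ge1$. The choice $U=u$ shows that $\cA(t)\le K\norm{\nabla u}_2^2/t$. Letting $j\to\infty$, we conclude that
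$$
\cA(s)\le10K\omega(s).
$$

Choose $U$ for which the expression defining $\cA(s)$ is at most $11K\omega(s)$. Then $\Lambda\le12\,\omega(s)$, and the function $r$ of Lemma \ref{lem:scale} satisfies $\mu(r>s)\le C\omega(s)/s$. By \eqref{eq:scale1},
$$
\int\min\{|a|^2,s^2\}\,d\mu\le s^2\mu(r>s)+s\int_{\{r=s\}}\min\Big\{\frac{|a|^2}r,|a|\Big\}\,d\mu\le Cs\,\omega(s).
$$
Now $s\,\omega(s)=\int\min\{|x-y|^2,s|x-y|\}\,d\pi$, and $\pi$ was arbitrary. This proves \eqref{eq:main} for regular $\mu$ and finitely supported $\nu$.

In the general case we may assume $\cT_s(\mu,\nu)<\infty$. A log-concave measure has moments of all orders, so $\nu$ has a finite first moment. Choose finitely supported $\nu_k$ converging to $\nu$ in $W_1$. Let $\mu_k$ be the probability measure proportional to $e^{-|x|^2/k}\,(\mu*\mathcal N(0,I/k))$. Its potential $V_k$ is smooth and satisfies $\frac2kI\le\nabla^2V_k\le(k+\frac2k)I$. Thus $\mu_k$ is regular, and $\mu_k\to\mu$ in $W_1$. The function $t\mapsto\min\{t^2,st\}$ is $2s$-Lipschitz on $[0,\infty)$, so $\cT_s(\mu_k,\nu_k)\to\cT_s(\mu,\nu)$.

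Let $T_k$ be the Brenier map from $\mu_k$ to $\nu_k$. The couplings $(\id,T_k)_\#\mu_k$ are tight. Every weak limit point is a coupling of $\mu$ and $\nu$ with cyclically monotone support, and the only such coupling is $(\id,T)_\#\mu$ \cite{McCann}. Since $\min\{|x-y|^2,s^2\}$ is bounded and continuous, \eqref{eq:main} passes to the limit. Finally, \eqref{eq:weak} follows from \eqref{eq:main} and $\cT_s\le sW_1$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:Lp}]
The case $p=2$ is the optimality of $T$. For $1<p<2$ and $t\ge0$,
$$
\int_0^\infty\min\{t^2,s^2\}s^{p-3}ds=\frac{2t^p}{p(2-p)},\qquad
\int_0^\infty\min\{t^2,st\}s^{p-3}ds=\frac{t^p}{(p-1)(2-p)}.
$$
Bound $\cT_s$ using one coupling for all $s$, and integrate \eqref{eq:main} against $s^{p-3}ds$. Taking the infimum over the coupling gives \eqref{eq:Lp}.

Next, $\mu(|T-\id|>s)\le\min\{1,\ CW_1/s,\ W_2^2/s^2\}$. Integrate these three bounds over $(0,W_1)$, $(W_1,W_2^2/W_1)$ and $(W_2^2/W_1,\infty)$, respectively. The result is $2W_1+2CW_1\log(W_2/W_1)$, which proves \eqref{eq:L1}.
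\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:polar}]
The map $T$ is the Brenier map from $\mu$ to $\nu=\Phi_\#\mu$, and $W_1(\mu,\nu)\le\int|\Phi-\id|\,d\mu$. So \eqref{eq:weak} bounds the first term. For the second, use
$$
|\sigma-\id|\le|T-\id|\circ\sigma+|\Phi-\id| ,
$$
the invariance of $\mu$ under $\sigma$, and Markov's inequality.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:LSI}]
The measure $\nu$ has finite relative entropy, and hence a finite second moment. Let $S$ be the Brenier map from $\nu$ to $\gamma$. Displacement convexity of the relative entropy (see \cite{CE} and \cite[Chapter 10]{AGS}) gives
$$
0\ge\int f\log f\,d\gamma+\int\nabla\log f\cdot(S-\id)\,d\nu+\frac12\int|S-\id|^2d\nu .
$$
Equivalently,
$$
\int|\nabla\log f+S-\id|^2\,d\nu\le2\delta(f).
$$
The map $S$ is the a.e.\ inverse of the Brenier map $T$ from $\gamma$ to $\nu$. Therefore $|S-\id|$ has the same law under $\nu$ as $|T-\id|$ has under $\gamma$. The three estimates now follow from the triangle inequality, combined respectively with \eqref{eq:weak} at level $s/2$, with \eqref{eq:L1}, and with \eqref{eq:Lp}.
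\end{proof}

\appendix
\section{Sharpness of the estimates}

The examples are Gaussian versions of the dipole which shows that the Helmholtz projection is unbounded on $L^1$.

\begin{proof}[Proof of Proposition \ref{prop:sharp}]
We work in $\R^2$. For $n>2$, let all the maps below act as the identity in the remaining coordinates.

Let $0<\varep<\frac18$. Choose a smooth $\eta:(0,\infty)\to[0,1]$ which is supported in $[\varep,1]$, equals $1$ on $[2\varep,\frac12]$, and satisfies $|\eta'(\rho)|\le C/\rho$. Define real functions $u,\psi\in C_c^\infty(\R^2)$ and a vector field $w$ by
$$
u+i\psi=\frac{\eta(|x|)}{x_1+ix_2},\qquad w=e^{|x|^2/2}(\partial_2\psi,-\partial_1\psi).
$$
Since $\dive(e^{-|x|^2/2}w)=0$, the flow $\sigma_t$ of $w$ preserves $\gamma$.

We have $|\nabla u|+|\nabla\psi|\le C|x|^{-2}$ everywhere. On the annulus $2\varep\le|x|\le\frac12$, the Cauchy--Riemann equations give $w=e^{|x|^2/2}\nabla u$ and $|\nabla u|=|x|^{-2}$. It follows that
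$$
|\nabla u-w|\le C\varep^{-2}1_{\{|x|\le2\varep\}}+C .
$$
For small $t>0$, the map $T=\id+t\nabla u$ is the gradient of a convex function. It is therefore the Brenier map from $\gamma$ to $\nu=T_\#\gamma$, and $\nu\ne\gamma$ by uniqueness. The pair $(\sigma_t,T)$ induces a coupling of $\gamma$ and $\nu$. For fixed $\varep$ we have $T-\sigma_t=t(\nabla u-w)+O(t^2)$ uniformly in $x$. Hence, if $t$ is small enough in terms of $\varep$, then for all $1\le p\le2$,
\begin{equation}\label{eq:example}
W_p^p\le Ct^p\varep^{2-2p},\qquad\int|T-\id|^p\,d\gamma\ge ct^p\int_{2\varep}^{1/2}\rho^{1-2p}\,d\rho .
\end{equation}

For $p>1$, choose $\varep$ so that $(4\varep)^{2p-2}\le\frac12$. The last integral in \eqref{eq:example} is then at least $c\,\varep^{2-2p}/(p-1)$, which proves (i).

The cases $p=1$ and $p=2$ of \eqref{eq:example} give
$$
W_1\le Ct,\qquad W_2\le\frac{Ct}{\varep},\qquad\int|T-\id|\,d\gamma\ge ct\log\frac1{4\varep}.
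$$
The function $x\log(ey/x)$ is increasing in each variable on $\{0<x\le y\}$, so $W_1\log(eW_2/W_1)\le Ct\log(e/\varep)$. Letting $\varep\to0$ proves (ii).
\end{proof}

\end{document}
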